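# Sharp Moment Bounds for Tensor Train Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the best dimension-free bounds for all positive moments of the distance ratio of the tensor train random projection (TTRP) of Feng, Tang, He, Zhou and Liao. The main step extends Haagerup's sharp Khinchin inequality from one row of random signs to a sign matrix with any number of rows. The extremal law is either binomial or Gaussian, and we locate the transition between the two. We also bound the performance of every expected isometry with TT-ranks equal to one, and so decide how far the optimality of Rademacher cores extends. For the worst-case mean squared distortion of distances, in the limit of large mode sizes, Rademacher cores are optimal if and only if every core has at least four rows. If every core has at most three rows, an explicit input makes their worst-case mean distance ratio smaller than that of Gaussian cores by a factor exponential in the tensor order.

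## 1 Introduction

Random projection reduces the dimension of a dataset by replacing each point $\mathbf x\in\mathbb R^N$ with $\mathbf{Ax}\in\mathbb R^M$, where $\mathbf A$ is a random matrix. Pairwise distances can be nearly preserved in this way [1], and Achlioptas [2] showed that the entries of $\mathbf A$ may be scaled Rademacher variables, that is, independent uniform signs. To save storage, Feng et al. [3] represent $\mathbf A$ in the tensor train (TT) format [4] with all TT-ranks equal to one. Their tensor train random projection (TTRP) is the Kronecker product

$$
\mathbf A_{\rm TTRP}=\frac1{\sqrt M}\,\mathbf R_1\otimes\cdots\otimes\mathbf R_d,\qquad M=\prod_{k=1}^d m_k,\quad N=\prod_{k=1}^d n_k, \tag{1}
$$

where the cores $\mathbf R_k$ are independent $m_k\times n_k$ matrices of independent uniform signs. They prove that (1) is an expected isometry and bound the variance of the squared norm. They call the Rademacher distribution optimal because it minimizes this bound.

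The experiments in [3] measure a different quantity, the mean ratio of projected to original distances. This quantity determines the mean squared distortion, since an expected isometry satisfies

$$
\mathbb E\big(\|\mathbf{Ax}\|-1\big)^2=2-2\,\mathbb E\|\mathbf{Ax}\|\qquad\text{for }\|\mathbf x\|=1. \tag{2}
$$

On the data of [3], Rademacher cores also do better than Gaussian cores by this measure. We ask for the exact worst case, and whether other cores can improve it.

Embedding guarantees and variance bounds for tensorized projections are given in [5, 6, 7]. For a single sign matrix, the even moments of the norm are dominated by the Gaussian ones [2], and Skorski and Temperoni [8] found the extremal inputs for integer moments of the squared norm. For moments of order $q\ge3$, Gaussian domination follows from the classical method of Eaton and Pinelis [9, 10]. These results do not give the sharp constant for low moments. For a core with $m$ rows, the variance and Hölder's inequality bound the mean ratio from below by $(1+2/m)^{-1/2}$. The Khinchin–Kahane inequality [11] gives $1/\sqrt2$.

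For $m=1$, the sharp constant is due to Szarek [12] when $q=1$, and to Haagerup [13] for all $q$. Products of one-row cores are treated in [14]. Sharp multidimensional versions are known for sums of rotationally invariant vectors [15, 16], but the columns of a sign matrix are not rotationally invariant. For $m=2$, a column is a rotated and scaled random fourth root of unity. The case $(m,q)=(2,1)$ therefore falls under the recent solution of the sharp constant problem in Blei's $L^1$ inequality [17].

To state our results, let

$$
B_m(q)=\Big(\frac2m\Big)^{q/2}2^{-m}\sum_{j=0}^m\binom mj j^{q/2},\qquad
G_m(q)=\Big(\frac2m\Big)^{q/2}\frac{\Gamma((m+q)/2)}{\Gamma(m/2)} .
$$

Here $B_m(q)$ is the $q$-th moment of the distance ratio of an $m$-row sign core at the input $(1,1)/\sqrt2$. The number $G_m(q)$ is the same moment for a Gaussian core at any input.

This work makes three contributions. First, we prove that every unit vector $\mathbf x$ satisfies

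$$
\begin{aligned}
\mathbb E\|\mathbf A_{\rm TTRP}\,\mathbf x\|^q&\ge\prod_{k=1}^d\min\{B_{m_k}(q),G_{m_k}(q)\}, && 0<q\le2,\\
\mathbb E\|\mathbf A_{\rm TTRP}\,\mathbf x\|^q&\le\prod_{k=1}^dG_{m_k}(q), && q\ge2,
\end{aligned}
$$

and that these are the best constants independent of the $n_k$. To our knowledge, for $m\ge2$ and $q\in(0,3)\setminus\{2\}$ this is new even for a single core, apart from the case $(2,1)$. Second, we show that no expected isometry with TT-ranks one improves on $\prod_kG_{m_k}(q)$ as the mode sizes grow. Third, we show that TTRP attains this limit exactly when $q$ is at least a threshold determined by its smallest core. For $q=1$, the condition is $\min_km_k\ge4$.

The Fourier representation and the use of the arithmetic–geometric mean inequality below are Haagerup's [13]. Separating a central part of such an integral appears in Ball's work [18]. The new ingredients are two monotonicity estimates for an $m$-dimensional integral, and a reduction for inputs with one dominant coordinate. They take the place of the distribution function lemma and the induction in the one-row proof of Nazarov and Podkorytov [19].

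Section 2 sets up the integral representation and proves the two estimates. Section 3 proves the sharp bounds. Section 4 evaluates them for the formats used in [3], and Section 5 concludes. Three elementary inequalities are verified in Appendix A.

## 2 Integral representation of the moments

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$. In this section, $\mathbf R$ is an $m\times n$ matrix of independent uniform signs, $\mathbf a\in\mathbb R^n$ is a unit vector, and $\mathbf g$ is a standard Gaussian vector in $\mathbb R^m$. We put $p=q/2$ and assume $0<p<2$. We write $\mathbf a_*=(1,1)/\sqrt2$, padded with zeros when needed. For $h:\mathbb R\to\mathbb R$ and $\boldsymbol\xi\in\mathbb R^m$, let $h^{\otimes}(\boldsymbol\xi)=\prod_ih(\xi_i)$. Finally, let

$$
Q=(-\pi/2,\pi/2)^m,\qquad w(z)=-\log\cos z-z^2/2 .
$$

The function $w$ is nonnegative and increasing on $[0,\pi/2)$, because $w'(z)=\tan z-z$.

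### 2.1 Comparison with the Gaussian moment

An entry $S$ of $\mathbf{Ra}$ has characteristic function $\phi_{\mathbf a}(t)=\prod_j\cos(a_jt)$. Put

$$
L_{\mathbf a}(u)=\mathbb Ee^{-uS^2/2}=\mathbb E\,\phi_{\mathbf a}(\sqrt u\,g_1).
$$

For $\mathbf a=\mathbf a_*$ this is $L_*(u)=(1+e^{-u})/2$. Its Gaussian counterpart is $L_G(u)=(1+u)^{-1/2}$.

Define a measure $\mu$ on $\mathbb R^m$ by

$$
\int F\,d\mu=\int_0^\infty\mathbb EF(\sqrt v\,\mathbf g)\,\frac{dv}{v^{1+p}}. \tag{3}
$$

Its density is a constant multiple of $\|\boldsymbol\xi\|^{-m-2p}$. Hence functions of size $O(\min\{1,\|\boldsymbol\xi\|^4\})$ are integrable, and

$$
\int F(\lambda\boldsymbol\xi)\,d\mu(\boldsymbol\xi)=\lambda^{2p}\int F\,d\mu,\qquad\lambda>0. \tag{4}
$$

We study

$$
J(\mathbf a)=\int\big(e^{-\|\boldsymbol\xi\|^2/2}-\phi_{\mathbf a}^\otimes\big)\,d\mu=\int_0^\infty\big(L_G(u)^m-L_{\mathbf a}(u)^m\big)\frac{du}{u^{1+p}} . \tag{5}
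$$

For $p\ne1$ and $y\ge0$,

$$
y^p=\frac p{\Gamma(1-p)}\int_0^\infty\big(1-e^{-uy}-uy\,\mathbf 1_{p>1}\big)\frac{du}{u^{1+p}} .
$$

We apply this to $\|\mathbf{Ra}\|^2/2$ and $\|\mathbf g\|^2/2$, which have the same mean, and subtract the expectations. This gives

$$
\mathbb E\big\|\mathbf{Ra}/\sqrt m\big\|^q-G_m(q)=c\,J(\mathbf a),\qquad c=\Big(\frac2m\Big)^p\frac p{\Gamma(1-p)}, \tag{6}
$$

where $c>0$ for $p<1$ and $c<0$ for $p>1$.

**Proposition 1.** *There are numbers $2>q_1>q_2>\cdots>0$ such that $J(\mathbf a_*)$ has the sign of $q-q_m$ for $0<q<4$. In particular, $B_m(q)-G_m(q)$ has the sign of $q-q_m$ for $0<q<2$. Moreover, $q_3>1>q_4$, and $q_m=(4+o(1))\,m2^{-m}$.*

*Proof.* The function $\log(L_*/L_G)$ vanishes at zero and tends to infinity. Its derivative has the sign of $e^u-1-2u$, which is first negative and then positive. So $L_G-L_*$ changes sign exactly once, from positive to negative, at some $u_0>0$. Consequently

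$$
u_0^p\,J(\mathbf a_*)=\int_0^\infty(L_G^m-L_*^m)\Big(\frac{u_0}u\Big)^p\frac{du}u
$$

is strictly increasing in $p$. It is negative for small $p$ by (6), since $B_m(0+)=1-2^{-m}<1=G_m(0+)$.

For $m=1$ we have $G_1(q)/B_1(q)=\Gamma(p+1/2)/\Gamma(3/2)$. This is less than one for $p$ slightly below one, because $\Gamma'(3/2)>0$. Thus $q_1$ exists and is less than two.

Let $y_0=L_G(u_0)=L_*(u_0)$. Both $L_G$ and $L_*$ are strictly decreasing, so

$$
\frac{L_G^{m+1}-L_*^{m+1}}{m+1}-y_0\,\frac{L_G^m-L_*^m}m=\int_{L_*}^{L_G}y^{m-1}(y-y_0)\,dy>0\qquad(0<u\ne u_0).
$$

We integrate this against $u^{-1-p}du$ at $p=q_m/2$. It follows that $J(\mathbf a_*)$ is positive there for $m+1$ rows. By induction, $q_{m+1}$ exists and is less than $q_m$.

The inequalities $q_3>1>q_4$ follow from

$$
B_3(1)=\frac{\sqrt2+2\sqrt3+\sqrt6}8<0.92<\sqrt{\frac8{3\pi}}=G_3(1),
$$

$$
B_4(1)=\frac{6+3\sqrt2+2\sqrt6}{16}>0.945>\frac{3\sqrt{2\pi}}8=G_4(1).
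$$

For the asymptotic formula, use $y^p=1+p\log y+O(p^2(1+y)\log^2y)$, valid for $y>0$ and $p\le1$. We apply it to $Y_G=\|\mathbf g\|^2/m$ and to the positive values of $Y_*=2\,\mathrm{Bin}(m,1/2)/m$. The expected remainders are $O(p^2)$ uniformly in $m$, and $\mathbb E\log Y_G=-1/m+O(m^{-2})$. Taylor expansion on the event $|Y_*-1|\le1/2$, whose complement has probability at most $2e^{-m/8}$, gives $\mathbb E[\log Y_*;Y_*>0]=-1/(2m)+O(m^{-3/2})$. Hence

$$
B_m(q)-G_m(q)=-2^{-m}+(1+o(1))\frac q{4m}+O(q^2).
$$

At $q=\theta m2^{-m}$ with fixed $\theta\ne4$, this has the sign of $\theta-4$ for large $m$. ∎

To bound $J(\mathbf a)$ for general $\mathbf a$, we use the functions $\psi_s(t)=|\cos(t/\sqrt s)|^s$ with $s\ge2$. We write

$$
\int\big(e^{-\|\boldsymbol\xi\|^2/2}-\psi_s^\otimes\big)\,d\mu=P(s)-T(s),
$$

where

$$
P(s)=\int\big(e^{-\|\boldsymbol\xi\|^2/2}-\psi_s^\otimes\mathbf 1_{\sqrt sQ}\big)\,d\mu,\qquad T(s)=\int_{(\sqrt sQ)^c}\psi_s^\otimes\,d\mu .
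$$

Thus $P$ involves the central period cell of $\psi_s^\otimes$, and $T$ involves all the other cells. Note that $P(2)-T(2)=J(\mathbf a_*)$. The next two subsections show that $P$ decays no faster than $s^{-\gamma}$ and that $T$ decays at least as fast as $s^{-\beta}$, where

$$
\gamma=1.36,\qquad\beta=p+0.34\min\{m,4\}.
$$

### 2.2 The central cell

**Proposition 2.** *The function $s^\gamma P(s)$ is nonnegative and nondecreasing on $[2,\infty)$. If $p<1$, then*

$$
c\,P(2)\le\frac{3p(1-p)}{2(m+2)}\,G_m(q). \tag{7}
$$

*Proof.* We prove the first assertion for the integrand at a fixed $\boldsymbol\xi$. This integrand is continuous in $s$, and it is a positive constant as long as $\boldsymbol\xi\notin\sqrt sQ$. For larger $s$ it equals $e^{-\|\boldsymbol\xi\|^2/2}(1-e^{-D})$, where

$$
D=\sum_is\,w(z_i)\ge0,\qquad z_i=|\xi_i|/\sqrt s .
$$

Appendix A.1 shows that

$$
z\tan z+2\log\cos z\le\gamma\,\big(e^{2w(z)}-1\big),\qquad0\le z<\pi/2. \tag{8}
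$$

Therefore

$$
\begin{aligned}
-s\,\partial_sD&=\frac s2\sum_i\big(z_i\tan z_i+2\log\cos z_i\big)\le\gamma\sum_i\frac s2\big(e^{2w(z_i)}-1\big)\\
&\le\gamma\sum_i\big(e^{sw(z_i)}-1\big)\le\gamma\,(e^D-1),
\end{aligned}
$$

where the second inequality is Bernoulli's inequality with exponent $s/2\ge1$. This gives $s\,\partial_s(1-e^{-D})\ge-\gamma(1-e^{-D})$, which is the required monotonicity.

For (7), note that $e^{z^2/2}\cos z\ge(1+z^2/2)(1-z^2/2)>0$ when $z^4\le2$. Squaring gives, for all real $z$,

$$
\cos^2z\;\mathbf 1_{|z|<\pi/2}\ge e^{-z^2}\max\{0,1-z^4/2\}.
$$

With $z=\xi_i/\sqrt2$, the integrand of $P(2)$ is thus at most $e^{-\|\boldsymbol\xi\|^2/2}\sum_i\xi_i^4/8$. By (3),

$$
P(2)\le\frac{3m}8\int_0^\infty\frac{v^{1-p}\,dv}{(1+v)^{m/2+2}}=\frac{3m}8\,\frac{\Gamma(2-p)\,\Gamma(m/2+p)}{\Gamma(m/2+2)} .
$$

Multiplying by $c$ gives (7). ∎

### 2.3 The outer cells

**Proposition 3.** *The function $s^\beta T(s)$ is nonincreasing on $[2,\infty)$.*

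*Proof.* We rescale by (4), divide $Q^c$ into the cells $\pi\mathbf k+Q$, and use (3). This gives

$$
T(s)=s^{-p}\sum_{\mathbf k\in\mathbb Z^m\setminus\{0\}}\int_0^\infty\prod_{i=1}^mI_{k_i}(s,v)\,\frac{dv}{(2\pi v)^{m/2}\,v^{1+p}}, \tag{9}
$$

where

$$
I_k(s,v)=\int_{-\pi/2}^{\pi/2}\cos^sz\;e^{-(z+\pi k)^2/(2v)}\,dz .
$$

Put $\sigma=s+1/v$, $\lambda=\pi|k|/v$ and $u=sv$. After symmetrizing in $z$, we see that $-\partial_s\log I_k$ is the mean of $-\log\cos z$ under the probability density on $(0,\pi/2)$ proportional to

$$
\cos^sz\;e^{-z^2/(2v)}\cosh(\lambda z)=\cos^\sigma z\,\cosh(\lambda z)\;e^{w(z)/v}.
$$

The functions $-\log\cos z$ and $e^{w(z)/v}$ are both increasing. By Chebyshev's association inequality, deleting the factor $e^{w(z)/v}$ from the density can only decrease the mean. Hence

$$
-\partial_s\log I_k\ge-\partial_\sigma\log K(\sigma,\lambda),\qquad K(\sigma,\lambda)=\int_0^{\pi/2}\cos^\sigma z\,\cosh(\lambda z)\,dz .
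$$

Cauchy's beta integral and the product formula for the modulus of the gamma function [20, (5.12.5) and (5.8.3)] give

$$
K(\sigma,\lambda)=\frac{\pi\,\Gamma(\sigma+1)}{2^{\sigma+1}\,|\Gamma(1+\frac{\sigma+\mathrm i\lambda}2)|^2}
=\frac{\sqrt\pi\,\Gamma(\frac{\sigma+1}2)}{2\,\Gamma(\frac\sigma2+1)}\prod_{j\ge1}\Big(1+\frac{\lambda^2}{(\sigma+2j)^2}\Big).
$$

Taking the logarithmic derivative, we obtain

$$
-\partial_\sigma\log K=\int_0^1\frac{t^\sigma}{1+t}\,dt+\sum_{j\ge1}\eta(\sigma+2j),\qquad\eta(x)=\frac{2\lambda^2}{x(x^2+\lambda^2)} .
$$

By Jensen's inequality for the density $(\sigma+1)t^\sigma$, and since $\sigma\ge2$, the integral is at least

$$
\frac{\sigma+2}{(\sigma+1)(2\sigma+3)}=\frac1{2\sigma+1+1/(\sigma+2)}\ge\frac1{2\sigma+5/4}.
$$

Since $\eta$ is nonincreasing, the sum is at least

$$
\frac12\int_{\sigma+2}^\infty\eta(x)\,dx=\frac12\log\Big(1+\frac{\lambda^2}{(\sigma+2)^2}\Big).
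$$

For $s\ge2$ we have $s/(2\sigma+5/4)\ge8u/(21u+16)$ and $v(\sigma+2)\le2u+1$. Combining these estimates gives

$$
-s\,\partial_s\log I_k\ge r(u)+\ell(u)\mathbf 1_{k\ne0},\qquad r(u)=\frac{8u}{21u+16},\quad\ell(u)=\log\Big(1+\frac{\pi^2}{(2u+1)^2}\Big).
$$

Appendix A.2 shows that

$$
4r(u)+\ell(u)\ge1.36\qquad(u>0). \tag{10}
$$

Every $\mathbf k$ in (9) has a nonzero coordinate, and therefore

$$
-s\,\partial_s\log\prod_iI_{k_i}\ge m\,r(u)+\ell(u)\ge\frac{\min\{m,4\}}4\big(4r(u)+\ell(u)\big)\ge\beta-p .
$$

So $s^{\beta-p}\prod_iI_{k_i}(s,v)$ is nonincreasing in $s$ for each $v$ and each $\mathbf k\neq0$. The claim follows from (9). ∎

## 3 Sharp bounds for tensor train random projection

We compare TTRP with all expected isometries of the same format.

**Definition 1.** A *rank-one projection* is a random matrix $\mathbf A=\mathbf A_1\otimes\cdots\otimes\mathbf A_d$, with cores $\mathbf A_k\in\mathbb R^{m_k\times n_k}$, such that $\mathbb E\|\mathbf{Ax}\|^2=\|\mathbf x\|^2$ for all $\mathbf x$. No independence is assumed, within a core or between cores. Its *worst-case moment* is

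$$
W_q(\mathbf A)=\inf_{\|\mathbf x\|=1}\mathbb E\|\mathbf{Ax}\|^q\quad(0<q\le2),\qquad W_q(\mathbf A)=\sup_{\|\mathbf x\|=1}\mathbb E\|\mathbf{Ax}\|^q\quad(q\ge2).
$$

By Jensen's inequality, $W_q\le1$ in the first range and $W_q\ge1$ in the second. In both ranges, values closer to one are better. We begin with a single core.

**Theorem 4.** *Let $\mathbf R$ be an $m\times n$ matrix of independent uniform signs, and let $\mathbf a\in\mathbb R^n$ be a unit vector. Then*

$$
\begin{aligned}
\mathbb E\|\mathbf{Ra}/\sqrt m\|^q&\ge\min\{B_m(q),G_m(q)\}, &&0<q\le2,\\
\mathbb E\|\mathbf{Ra}/\sqrt m\|^q&\le G_m(q), &&q\ge2.
\end{aligned}
$$

*Proof.* For $m=1$, the two inequalities are precisely Haagerup's theorem [13]. The case $q=2$ is an identity. Let $m\ge2$, and first let $0<q<4$ with $q\ne2$. We prove that

$$
J(\mathbf a)\ge\min\{0,J(\mathbf a_*)\} \tag{11}
$$

for unit vectors $\mathbf a$ of every dimension. For $q<2$, this is the claim by (6). For $2<q<4$, Proposition 1 shows that the right side of (11) is zero, and the claim follows from (6) because $c<0$.

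We may assume $a_1\ge a_2\ge\cdots\ge a_n>0$. There are three cases.

*Case 1: $a_1^2\le1/2$.* Put $s_j=a_j^{-2}\ge2$. The weighted arithmetic–geometric mean inequality gives

$$
|\phi_{\mathbf a}^\otimes|=\prod_j\big(\psi_{s_j}^\otimes\big)^{a_j^2}\le\sum_ja_j^2\,\psi_{s_j}^\otimes .
$$

Hence $J(\mathbf a)\ge\sum_ja_j^2\,(P(s_j)-T(s_j))$. By Propositions 2 and 3,

$$
P(s)-T(s)\ge H(2/s),\qquad H(x)=x^\gamma P(2)-x^\beta T(2).
$$

It suffices to show that $H\ge\min\{0,J(\mathbf a_*)\}$ on $(0,1]$.

If $\beta\ge\gamma$, then $H(x)\ge x^\gamma J(\mathbf a_*)$, and we are done. This covers all $m\ge4$.

If $\beta<\gamma$, then either $m=2$ and $p<0.68$, or $m=3$ and $p<0.34$. Appendix A.3 shows that in both ranges

$$
G_m(q)-B_m(q)\ge\frac{\gamma-\beta}\beta\cdot\frac{3p(1-p)}{2(m+2)}\,G_m(q). \tag{12}
$$

The left side equals $c\,(T(2)-P(2))$ by (6). Combining (12) with (7) gives $\beta T(2)\ge\gamma P(2)$. Therefore

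$$
H'(x)=x^{\beta-1}\big(\gamma P(2)\,x^{\gamma-\beta}-\beta T(2)\big)\le0\qquad(0<x\le1),
$$

and $H(x)\ge H(1)=J(\mathbf a_*)$.

*Case 2: $1/2<a_1^2\le9/10$.* Write $\mathbf a=(\alpha,\rho\mathbf b)$, where $\mathbf b$ is a unit vector and $\alpha^2+\rho^2=1$. Then $\rho<\alpha\le3\rho$. The unit vector $\mathbf a'=(\mathbf b,\mathbf b)/\sqrt2$ is covered by Case 1, so it suffices to prove

$$
J(\mathbf a)\ge\tfrac12J(\mathbf a_*)+\tfrac12J(\mathbf a'). \tag{13}
$$

We use two properties of $\phi_{\mathbf a}(t)=\cos(\alpha t)\,\phi_{\mathbf b}(\rho t)$. The first is

$$
0<\phi_{\mathbf a}(t)\le\cos(t/\sqrt2)\,\phi_{\mathbf b}(t/\sqrt2)\qquad\text{if }|t|<\frac\pi{2\alpha}. \tag{14}
$$

To see this, let $h(y)=\log\cos\sqrt y$. This function is concave on $[0,\pi^2/4)$, because $\tan z/z$ is increasing. For $1/2\le\theta\le\alpha^2$,

$$
\frac d{d\theta}\Big[h(\theta t^2)+\sum_jh\big((1-\theta)b_j^2t^2\big)\Big]
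=t^2\sum_jb_j^2\Big[h'(\theta t^2)-h'\big((1-\theta)b_j^2t^2\big)\Big]\le0 .
$$

Comparing $\theta=\alpha^2$ with $\theta=1/2$ gives (14). The second property is

$$
\phi_{\mathbf a}(t)\le0\qquad\text{if }\frac\pi{2\alpha}\le|t|\le\frac\pi{2\rho}. \tag{15}
$$

Indeed, in this range $\pi/2\le\alpha|t|\le3\pi/2$, while every factor of $\phi_{\mathbf b}(\rho t)$ is nonnegative.

Let $\phi_+=\max\{\phi_{\mathbf a},0\}$. Since $0\le L_{\mathbf a}(u)\le\mathbb E\,\phi_+(\sqrt u\,g_1)$, formula (5) gives

$$
J(\mathbf a)\ge\int\big(e^{-\|\boldsymbol\xi\|^2/2}-\phi_+^\otimes\big)\,d\mu . \tag{16}
$$

Put $U=(\cos^2)^\otimes$ and $V=(\phi_{\mathbf b}^2)^\otimes$. If $\alpha\boldsymbol\xi\in Q$, then $\boldsymbol\xi/\sqrt2\in Q$, and (14) applies to every coordinate. If $\alpha\boldsymbol\xi\notin Q$ and $\phi_+^\otimes(\boldsymbol\xi)\ne0$, then (15) forces $\rho\boldsymbol\xi\notin Q$. Hence

$$
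\phi_+^\otimes(\boldsymbol\xi)\le\Big[\frac{U+V}2\,\mathbf 1_Q\Big]\Big(\frac{\boldsymbol\xi}{\sqrt2}\Big)+\sqrt{[U\mathbf 1_{Q^c}](\alpha\boldsymbol\xi)\;[V\mathbf 1_{Q^c}](\rho\boldsymbol\xi)} . \tag{17}
$$

Let $X$ and $Y$ be the $\mu$-integrals of $[U\mathbf 1_{Q^c}](\boldsymbol\xi/\sqrt2)$ and $[V\mathbf 1_{Q^c}](\boldsymbol\xi/\sqrt2)$. Both are finite. By the Cauchy–Schwarz inequality and (4), the integral of the last term in (17) is at most

$$
\sqrt{(2\alpha^2)^pX\,(2\rho^2)^pY}=(2\alpha\rho)^p\sqrt{XY}\le\frac{X+Y}2 .
$$

Substituting into (16) gives

$$
J(\mathbf a)\ge\int\Big(e^{-\|\boldsymbol\xi\|^2/2}-\frac{U(\boldsymbol\xi/\sqrt2)+V(\boldsymbol\xi/\sqrt2)}2\Big)\,d\mu .
$$

This is (13), because $U(\boldsymbol\xi/\sqrt2)=\phi_{\mathbf a_*}^\otimes(\boldsymbol\xi)$ and $V(\boldsymbol\xi/\sqrt2)=\phi_{\mathbf a'}^\otimes(\boldsymbol\xi)$.

*Case 3: $a_1^2>9/10$.* We use Bennett's quadratic majorant [21]. The variable $Z=S^2/2$ satisfies

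$$
\mathbb EZ=\frac12,\qquad\mathbb EZ^2=\frac{3-2\sum_ja_j^4}4\le\frac12 .
$$

Let $\Pi$ be the quadratic polynomial that agrees with $e^{-uz}$ at $z=0$ and is tangent to it at $z=1$. The third derivative of $e^{-uz}$ is negative, so $e^{-uz}\le\Pi(z)$ for $z\ge0$. The leading coefficient of $\Pi$ is nonnegative by convexity. Thus

$$
L_{\mathbf a}(u)\le\mathbb E\,\Pi(Z)\le\frac{\Pi(0)+\Pi(1)}2=L_*(u),
$$

and (5) gives $J(\mathbf a)\ge J(\mathbf a_*)$. This completes the proof of (11).

For $q\ge4$ we recall the classical replacement argument [9, 10]. As a function of one entry $t$ of $\mathbf R$, the quantity $\|\mathbf{Ra}\|^q$ has the form $F(t)=(\kappa+x^2)^p$, where $\kappa\ge0$ and $x$ is an affine function of $t$. With $\theta=x^2/(\kappa+x^2)\in[0,1]$ and $p\ge2$,

$$
\frac{d^4}{dx^4}(\kappa+x^2)^p=4p(p-1)(\kappa+x^2)^{p-2}\Big[3+4(p-2)\theta\big(3+(p-3)\theta\big)\Big]\ge0 .
$$

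So $F$ lies above the cubic polynomial tangent to it at $t=\pm1$. A uniform sign and a standard Gaussian variable have the same first three moments. Replacing the sign by a Gaussian variable therefore cannot decrease $\mathbb EF$. Replacing all entries in turn gives the bound $G_m(q)$. ∎

An averaging argument now limits what any choice of cores can achieve.

**Theorem 5.** *Every rank-one projection $\mathbf A$ satisfies*

$$
W_q(\mathbf A)\le\prod_{k=1}^d\frac{G_{m_k}(q)}{G_{n_k}(q)}\qquad(0<q\le2),
$$

*and the reverse inequality holds for $q\ge2$.*

*Proof.* Let $q\le2$. Let $\mathbf C$ be a fixed nonzero $m\times n$ matrix, and let $\mathbf z$ be a standard Gaussian vector in $\mathbb R^n$. By the singular value decomposition, $\|\mathbf{Cz}\|^2/\|\mathbf C\|_F^2$ has the law of $\sum_{i=1}^m\lambda_ig_i^2$ for a probability vector $(\lambda_i)$. Averaging over the cyclic shifts of $(\lambda_i)$ and using concavity gives

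$$
\mathbb E\|\mathbf{Cz}\|^q\le G_m(q)\,\|\mathbf C\|_F^q .
$$

The direction $\boldsymbol\omega=\mathbf z/\|\mathbf z\|$ is independent of $\|\mathbf z\|$, and $\mathbb E\|\mathbf z\|^q=n^{q/2}G_n(q)$. Hence

$$
\mathbb E\|\mathbf C\boldsymbol\omega\|^q\le\frac{G_m(q)}{G_n(q)}\Big(\frac{\|\mathbf C\|_F^2}n\Big)^{q/2}.
$$

Take $\mathbf x=\boldsymbol\omega_1\otimes\cdots\otimes\boldsymbol\omega_d$, where the $\boldsymbol\omega_k$ are uniform unit vectors, independent of each other and of $\mathbf A$. Conditioning on the cores gives

$$
\mathbb E\|\mathbf{Ax}\|^q\le\prod_{k=1}^d\frac{G_{m_k}(q)}{G_{n_k}(q)}\cdot\mathbb E\Big(\frac{\|\mathbf A\|_F^2}N\Big)^{q/2}.
$$

The last factor is at most one by Jensen's inequality, since $\mathbb E\|\mathbf A\|_F^2=N$. The infimum over $\mathbf x$ is at most this average. For $q\ge2$, convexity reverses each inequality. ∎

**Theorem 6.** *Let $n_1,\dots,n_d\ge2$. For $0<q\le2$,*

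$$
\prod_{k=1}^d\min\{B_{m_k}(q),G_{m_k}(q)\}\le W_q(\mathbf A_{\rm TTRP})\le\prod_{k=1}^d\min\Big\{B_{m_k}(q),\frac{G_{m_k}(q)}{G_{n_k}(q)}\Big\}. \tag{18}
$$

*For $q\ge2$,*

$$
\prod_{k=1}^d\frac{G_{m_k}(q)}{G_{n_k}(q)}\le W_q(\mathbf A_{\rm TTRP})\le\prod_{k=1}^dG_{m_k}(q). \tag{19}
$$

*In each display, the two bounds have the same limit as $\min_kn_k\to\infty$. If $q\le q_{m_k}$ for all $k$, the bounds in (18) coincide for all mode sizes and are attained at $\mathbf x=\mathbf a_*\otimes\cdots\otimes\mathbf a_*$.*

*Proof.* We first show that independent cores, each an expected isometry, satisfy

$$
W_q(\mathbf A_1\otimes\cdots\otimes\mathbf A_d)=\prod_{k=1}^dW_q(\mathbf A_k). \tag{20}
$$

Let $q\le2$, and let $\mathbf X$ be a fixed matrix with $\|\mathbf X\|_F=1$ and nonzero columns $\mathbf x_l$. Concavity gives

$$
\mathbb E\|\mathbf A_k\mathbf X\|_F^q=\mathbb E\Big(\sum_l\|\mathbf x_l\|^2\,\frac{\|\mathbf A_k\mathbf x_l\|^2}{\|\mathbf x_l\|^2}\Big)^{q/2}\ge\sum_l\|\mathbf x_l\|^2\,\frac{\mathbb E\|\mathbf A_k\mathbf x_l\|^q}{\|\mathbf x_l\|^q}\ge W_q(\mathbf A_k).
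$$

Apply the cores one at a time. At step $k$, condition on the earlier cores and use this bound, by homogeneity, for the mode-$k$ unfolding of the current tensor. This proves "$\ge$" in (20). Inputs of the form $\mathbf a_1\otimes\cdots\otimes\mathbf a_d$ give "$\le$". For $q\ge2$, the same proof applies with the inequalities reversed.

It remains to bound $W_q(\mathbf R_k/\sqrt{m_k})$. Theorem 4 gives the bounds that do not depend on $n_k$. The others follow from Theorem 5 with $d=1$, and from the input $\mathbf a_*$. The statement about limits holds because $G_n(q)=1+O(1/n)$ for fixed $q$. The last statement follows from Proposition 1 and the inequality $G_n(q)\le1$ for $q\le2$. ∎

By (20), independent Gaussian cores have $W_q=\prod_kG_{m_k}(q)$ for all mode sizes. By Theorem 5, no rank-one projection has a better limit as $\min_kn_k\to\infty$. We call a family of rank-one projections *asymptotically optimal* at exponent $q$ if its worst-case moment tends to this value.

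**Proposition 7.** *TTRP is asymptotically optimal at exponent $q>0$ if and only if $q\ge q_{\underline m}$, where $\underline m=\min_km_k$. Moreover,*

$$
\sup_{n_1,\dots,n_d}\ \sup_{\|\mathbf x\|=1}\mathbb E\big(\|\mathbf A_{\rm TTRP}\,\mathbf x\|-1\big)^2=2-2\prod_{k:\,m_k\le3}B_{m_k}(1)\prod_{k:\,m_k\ge4}G_{m_k}(1). \tag{21}
$$

*If $\underline m\ge4$, no family of rank-one projections with the same $m_k$ has a smaller value of this supremum. If $\underline m\le3$, Gaussian cores have a strictly smaller value.*

*Proof.* For $q\ge2$, optimality follows from (19). For $q<2$, (18) shows that it holds exactly when $B_{m_k}(q)\ge G_{m_k}(q)$ for every $k$. By Proposition 1, this means $q\ge\max_kq_{m_k}=q_{\underline m}$. Formula (21) follows from (2), (18) and $q_3>1>q_4$. The two comparisons follow from Theorem 5 and the value of $W_1$ for Gaussian cores. ∎

## 4 Numerical values

The values in this section are rounded evaluations of the formulas above, except for the column quoted from [3]. Table 1 lists the constants for small cores. The smaller of $B_m(1)$ and $G_m(1)$, shown in bold, is the sharp lower bound for the mean distance ratio.

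**Table 1.** Constants for a single core.

| $m$ | $B_m(1)$ | $G_m(1)$ | $q_m$ |
|---|---|---|---|
| 1 | **0.7071** | 0.7979 | 1.85 |
| 2 | **0.8536** | 0.8862 | 1.46 |
| 3 | **0.9160** | 0.9213 | 1.11 |
| 4 | 0.9464 | **0.9400** | 0.81 |

Table 2 treats the three formats with $M=24$ in [3, Table 3], where TTRP was tested on data with independent Gaussian coordinates. The worst cases are taken over all inputs and mode sizes. In the last row they are attained for all $n_k\ge2$, and so also for the mode sizes used in [3].

**Table 2.** Mean distance ratio for $M=24$.

| $[m_1,\dots,m_d]$ | Observed in [3] | Worst case, Rademacher cores | Worst case, Gaussian cores |
|---|---|---|---|
| $[6,4]$ | 0.9884 | 0.9018 | 0.9018 |
| $[4,3,2]$ | 0.9846 | 0.7349 | 0.7675 |
| $[3,2,2,2]$ | 0.9851 | 0.5696 | 0.6413 |

The three formats are nearly indistinguishable on the test data, but their worst cases differ considerably. The loss from small Rademacher cores also compounds with the order. If every $m_k$ equals two, the ratio of the two worst cases is exactly

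$$
\Big(\frac{2+\sqrt2}{2\sqrt\pi}\Big)^d\approx0.963^d .
$$

## 5 Conclusion

We have found the best dimension-free constants for all positive moments of TTRP, by proving a sharp Khinchin inequality for sign matrices with any number of rows. For $q\ge2$, Rademacher cores are asymptotically optimal among all rank-one projections, in line with the variance argument of Feng et al. For smaller $q$, this remains true exactly down to the threshold $q_{\underline m}$. For the mean squared distortion of distances, it holds if and only if every core has at least four rows.

When $q_m<q<2$ and $n$ is fixed, our bounds determine the worst case of a core only up to the factor $G_n(q)^{-1}=1+O(1/n)$. We do not identify the exact minimizer in that setting.

## Appendix A. Three elementary inequalities

### A.1 Proof of (8)

Both sides vanish at zero, and $e^{2w(z)}=e^{-z^2}/\cos^2z$. After differentiating and multiplying by $\cos^2z$, it suffices to show

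$$
z-\sin z\cos z\le2\gamma\,e^{-z^2}(\tan z-z). \tag{22}
$$

Put $y=z^2<5/2$. The Taylor bounds for $\sin2z$ and for the exponential give

$$
\frac{z-\sin z\cos z}{2z^3/3}\le1-\frac y5+\frac{2y^2}{105}-\frac{y^3}{945}+\frac{2y^4}{51975}\le1-\frac y5+\frac{y^2}{50}-\frac{y^3}{750}\le e^{-y/5}.
$$

The middle inequality is equivalent to $\frac{13y}{47250}+\frac{2y^2}{51975}\le\frac1{1050}$. This holds at $y=5/2$, and hence for $0\le y\le 5/2$.

Next let

$$
F_1(z)=(15-6z^2)\sin z-(15z-z^3)\cos z,\qquad F_2(z)=(3-z^2)\sin z-3z\cos z .
$$

Both functions vanish at zero, $F_1'=zF_2$, and $F_2'=z(\sin z-z\cos z)\ge0$. Hence $F_1\ge0$, which is the inequality

$$
\tan z-z\ge\frac{z^3/3}{1-2y/5}.
$$

Combining the two bounds gives

$$
\frac{z-\sin z\cos z}{2e^{-z^2}(\tan z-z)}\le e^{4y/5}\Big(1-\frac{2y}5\Big)\le\max_te^{2t}(1-t)=\frac e2<1.36,
$$

which proves (22).

### A.2 Proof of (10)

The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, together with $9<\pi^2<10$, gives

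$$
\ell(u)\ge\frac{\pi^2}{(2u+1)^2+\pi^2/2}\ge\frac{4.5}{2u^2+2u+3}.
$$

Therefore

$$
4r(u)+\ell(u)-1.36\ge\frac{u\,(6.88u^2-36.64u+61.3)+6.72}{(21u+16)(2u^2+2u+3)} .
$$

The right side is positive, since $36.64^2<4\cdot6.88\cdot61.3$.

### A.3 Proof of (12)

We use the convexity of $\Gamma$ and the standard values

$$
\min_{x>0}\Gamma(x)>0.885,\qquad\Gamma(5/3)>0.9027,\qquad0<\Gamma'(5/3)<0.165,\qquad\Gamma'(2)<0.423 .
$$

*The range $m=2$, $0<p<0.68$.* Here $G_2(q)=\Gamma(1+p)\le1$ and $B_2(q)=1/2+2^{p-2}$. Since $4p(1-p)\le0.68+p=\beta$, the right side of (12) is at most $\frac3{32}(0.68-p)$. It suffices to show

$$
\Gamma(1+p)\ge\Lambda(p):=\tfrac12+2^{p-2}+0.1\,(0.68-p).
$$

The function $\Lambda$ is convex, with $\Lambda(0)=0.818$, $\Lambda(0.5)<0.872$ and $\Lambda(0.68)<0.901$. On $[0,0.5]$, the claim follows from $\Gamma>0.885$. On $[0.5,0.68]$, we bound $\Gamma(1+p)$ from below by its tangent at $p=2/3$. This tangent exceeds $0.875$ at $p=0.5$ and $0.902$ at $p=0.68$, so it lies above $\Lambda$ on the whole interval.

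*The range $m=3$, $0<p<0.34$.* The right side of (12) is at most $0.3\,p\,(0.34-p)\,G_3(q)\le0.01\,G_3(q)$. After cancelling $(2/3)^p$, it suffices to show

$$
0.99\,\frac2{\sqrt\pi}\,\Gamma\Big(\frac32+p\Big)\ge\frac{3+3\cdot2^p+3^p}8 .
$$

The tangent of $\Gamma$ at $2$ shows that the left side is at least $0.99\cdot1.128\,\big(1-0.423(0.5-p)\big)$. This affine function exceeds $0.88$ at $p=0$ and $1.04$ at $p=0.34$. The right side is convex, equals $0.875$ at $p=0$, and is less than $1.032$ at $p=0.34$. The inequality follows.
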